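# Cross validation detects the inactive variables of a black-box function

Claude

*Autonomous unpublished manuscript*

**Abstract.** In computer experiments, an input is often declared inactive when its estimated correlation length is large. For leave-one-out cross validation, this practice has been justified only on designs where every point has a twin differing from it in the inactive coordinate alone. We study independent uniform designs, which have no such ties, with a geometrically anisotropic Matérn kernel and noiseless evaluations of a deterministic function. We first prove an oracle inequality: for every square integrable function, the cross-validated predictor is as accurate, up to a logarithmic factor, as the predictor with the best correlation lengths in the search space. It therefore attains the optimal rate for the effective dimension, up to logarithms, without knowing the active variables or the smoothness. We then prove that the lengths themselves separate the variables. For a smooth function that is not polynomial in any active variable, and a Matérn parameter larger than one, every inactive length exceeds every active length by a power of the number of evaluations.

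**Key words.** Variable selection, Gaussian process regression, Cross validation, Effective dimension, Oracle inequality

**AMS subject classifications.** 62G08, 62M30, 65D12, 41A25

## 1. Introduction.

Let $f:\Omega=[0,1]^D\to\mathbb R$ be an expensive function that depends on only $d<D$ of its inputs. A Gaussian process model with Automatic Relevance Determination (ARD) has one correlation length per input. Once these lengths are fitted, two things are expected. The prediction error should behave as in dimension $d$, and the inactive inputs should be those with the largest lengths.

Ben Salem, Bachoc, Roustant, Gamboa and Tomaso [4] base their *Split-and-Doubt* algorithm on this principle. For Leave-One-Out Cross Validation (LOO-CV), their Proposition 4.4 shows that the criterion tends to zero when an inactive length tends to infinity. The other lengths are held fixed, and every design point must coincide with another one in all the remaining coordinates. They regard this condition as arguably necessary for that limit. Space-filling designs never satisfy it, which leaves open what the minimizer of the criterion does on such designs.

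Earlier work does not answer this question. Karvonen and Oates [13] obtain an infinite maximum likelihood length, also on designs with ties. Adaptation and selection are known for hierarchical Bayesian models with noisy data [5, 7, 10]; see [6] for a recent review. Hall, Li and Racine [9] show that cross validation removes irrelevant regressors in noisy kernel smoothing. For Kriging, LOO-CV has mostly been studied with a random response [1, 2, 3]. With a deterministic response, where it is also known as Rippa's method [19], there are bounds on a single estimated parameter [12, 17]. Finally, cross validation of ridge and ridgeless regression is understood under independence or concentration assumptions on the features [14, 16]. These assumptions are not available for a Matérn kernel in fixed dimension.

In this paper, we establish both expectations for LOO-CV, with all the lengths optimized jointly. Theorem 3.1 is an oracle inequality with no regularity assumption and no additive remainder. The latter point matters, since the mean square error of an interpolator is often much smaller than $1/n$. Theorem 3.2 deduces rates that depend on the active variables only. Theorem 4.1 proves that the estimated lengths separate active from inactive variables.

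We use the geometrically anisotropic form of ARD [18], whereas [4] uses tensor products. It is for the geometric form that an undetected inactive variable costs a power of $n$.

Section 2 fixes the setting. Section 3 is devoted to the prediction error and Section 4 to the estimated lengths. All proofs are gathered in Section 5, and Section 6 concludes.

## 2. General notations and background.

**2.1. Gaussian process regression.** Fix $D\ge3$ and $\nu>0$, and let $s=\nu+D/2$. For $\theta\in(0,\infty)^D$, write $|x|_\theta^2=\sum_jx_j^2/\theta_j^2$. The Matérn kernel is

$$k_\theta(x,x')=\frac1{\Gamma(\nu)}\int_0^\infty e^{-|x-x'|_\theta^2/(4t)}\,t^{\nu-1}e^{-t}\,dt=\int_{\mathbb R^D}e^{\mathrm i\omega\cdot(x-x')}S_\theta(\omega)\,d\omega, \tag{2.1}$$

with spectral density

$$S_\theta(\omega)=c_{\nu,D}\Big(\prod_j\theta_j\Big)\Big(1+\sum_j\theta_j^2\omega_j^2\Big)^{-s}. \tag{2.2}$$

We write $\|\cdot\|_\theta$ for the norm of its reproducing kernel Hilbert space (RKHS) on $\Omega$, and $\|\cdot\|$ for the norm of $L^2(\Omega)$. The RKHS facts that we use can be found in [22].

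The design points $x^{(1)},\dots,x^{(n)}$ are independent and uniform on $\Omega$, and $y_l=f(x^{(l)})$. With $K_\theta=(k_\theta(x^{(l)},x^{(l')}))_{l,l'}$, the Kriging predictor is

$$m_\theta(x)=\sum_{l=1}^n(K_\theta^{-1}y)_l\,k_\theta(x,x^{(l)}).$$

A variable is *inactive* if $f$ does not depend on it. We say that $f$ is *non-polynomial in $x_j$* if its restriction to some segment parallel to the $j$-th axis is not a polynomial.

**2.2. Leave-one-out cross validation.** Let $m_{\theta,-l}$ be the predictor computed without $x^{(l)}$. Define

$$CV(\theta)=\frac1n\sum_{l=1}^ne_l^2,\qquad e_l=y_l-m_{\theta,-l}(x^{(l)})=\frac{(K_\theta^{-1}y)_l}{(K_\theta^{-1})_{ll}}, \tag{2.3}$$

where the last equality is Dubrule's formula [8]. The risk of a fixed $\theta$ with $n-1$ points is

$$R(\theta)=\mathbb E\|f-m_{\theta,-n}\|^2=\mathbb E\,CV(\theta).$$

Fix $\theta_0\in(0,1]$ and $A\ge(1+\nu)/\min(\nu,1)$. Writing $\theta_{(1)}\le\theta_{(2)}\le\dots$ for the ordered lengths, let

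$$\mathbb B_n=[\theta_0,n^A]^D,\qquad\Theta_n=\big\{\theta\in\mathbb B_n:\ \theta_{(3)}^2\le n\,\theta_{(1)}\theta_{(2)}\big\}. \tag{2.4}$$

The set $\Theta_n$ contains the box $[\theta_0,\theta_0\sqrt n]^D$. Its constraint is discussed in Section 3.3.

Given a search space $\Theta$, a *CV estimator* is any $\widehat\theta\in\Theta$ with $CV(\widehat\theta)\le2\min_\Theta CV$. Unless stated otherwise, $\Theta=\Theta_n$.

## 3. Cross validation and the effective dimension.

**3.1. An oracle inequality.** The first result compares cross validation with the best choice of lengths that could be made knowing $f$.

**Theorem 3.1.** *There is a constant $C$, depending only on $D,\nu,\theta_0,A$, with the following property. Let $f$ be square integrable and let $\Theta$ be a nonempty closed subset of $\Theta_n$. With probability at least $1-C/\log n$, every CV estimator over $\Theta$ satisfies*

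$$\|f-m_{\widehat\theta}\|^2\le(\log n)^C\inf_{\theta\in\Theta}R(\theta).$$

The proof compares the error and the criterion with one deterministic quantity, the bias of a ridge regression whose penalty depends on $n$ and $\theta$. That interpolation behaves like such a regression is a familiar idea in learning theory [14]. Here the comparison must be uniform in $\theta$. It must also withstand nearly coincident design points, which predict each other well whatever the quality of the model.

**3.2. Rates of convergence.** Let $I\subset\{1,\dots,D\}$ have $d\ge1$ elements.

**Theorem 3.2.** *Let $0<\alpha_j\le\nu+d/2$ for $j\in I$, and let $\rho=(\sum_{j\in I}1/\alpha_j)^{-1}$. Assume that $f(x)=f_0(x_I)$, where*

$$\int_{\mathbb R^d}\Big(1+\sum_{j\in I}|\omega_j|^{2\alpha_j}\Big)|\widehat f_0(\omega)|^2d\omega\le1.$$

*Then, with probability at least $1-C/\log n$, every CV estimator satisfies*

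$$\|f-m_{\widehat\theta}\|\le(\log n)^Cn^{-\rho}.$$

*The constant $C$ depends only on $D,\nu,\theta_0,A$.*

For a common smoothness $\alpha$, the rate is $n^{-\alpha/d}$. The exponent $\rho$ cannot be improved, even by a sequential method that knows $I$ and the $\alpha_j$. This follows from the usual argument with $2n$ disjoint bumps of random signs. The function need not belong to the RKHS, nor be continuous.

**3.3. Remark on the search space.** If only one or two lengths are short, the design is in effect projected on a line or a plane. It then contains very close pairs, whose influence is heavy tailed. The constraint in (2.4) prevents this. By Theorem 3.2 it costs nothing in rate, even when $d\le2$. The next proposition shows that it can usually be dropped.

**Proposition 3.3.** *Let $f$ be continuous and non-polynomial in at least three variables. Then there is $C$ such that, with probability tending to one, $CV(\theta)\ge(\log n)^{-C}$ for all $\theta\in\mathbb B_n\setminus\Theta_n$. For such an $f$, Theorems 3.2 and 4.1 and Proposition 4.2 also hold for the search space $\mathbb B_n$, with probability tending to one.*

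## 4. Links between estimated correlation lengths and inactive variables.

A small prediction error does not by itself say anything about the lengths. One must also show that a moderate length on an inactive variable always harms the predictor, however smooth $f$ is. Set

$$\gamma=\frac{2\nu+1}{d+1},\qquad\beta=\begin{cases}(2\nu+1)/d&\text{if }d\ge3,\\2\nu/d&\text{if }d\le2.\end{cases}$$

We have $\beta>\gamma$ if $d\ge3$ or $d<2\nu$. In particular this holds for every $d$ when $\nu>1$, which covers the Matérn 3/2 and 5/2 kernels.

**Theorem 4.1.** *Let $f\in C^\infty(\Omega)$ and let $I$ be the set of its active variables, with $1\le d=|I|<D$. Assume that $f$ is non-polynomial in each active variable and that $\beta>\gamma$. Let $c<(\beta-\gamma)/(4+\gamma)$. Then, with probability tending to one, every CV estimator satisfies*

$$\min_{i\notin I}\widehat\theta_i\ \ge\ n^c\,\max_{j\in I}\widehat\theta_j.$$

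Sorting the lengths thus places all the active variables before all the inactive ones. A threshold proportional to $\min_j\widehat\theta_j$, as in [4], eventually removes every inactive variable.

The mechanism is a boundary effect. A function of the RKHS cannot stay constant along an inactive direction for ever, so it must bend outside $\Omega$. We prove that this forces an error near the two faces orthogonal to that direction. Unless the corresponding length is large, this error exceeds the total error of a $d$-dimensional model.

For functions of exactly finite smoothness, the ratios of the lengths can be identified.

**Proposition 4.2.** *Let $f$ be as in Theorem 3.2, and put $\alpha_i=\infty$ for $i\notin I$. Assume that for each $j\in I$ and each $p$ there is $c>0$ with the following property. For every $N$, the $L^2$ distance from $f$ to the functions that are piecewise polynomial in $x_j$, of degree less than $p$ on $N$ equal intervals, is at least $cN^{-\alpha_j}$. Then there is $C$ such that, with probability tending to one, every CV estimator satisfies*

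$$\widehat\theta_i/\widehat\theta_j\ge(\log n)^{-C}\,n^{\rho/\alpha_j-\rho/\alpha_i}\qquad\text{for all }j\in I,\ 1\le i\le D.$$

For two active variables, exchanging $i$ and $j$ gives the matching upper bound. With a common smoothness, the active lengths agree up to logarithms, and the inactive ones are larger by a factor of at least $n^{1/d-o(1)}$.

## 5. Proofs.

We take $n$ large, and set $L=\log n$ and $M=L^{4D+10}$. The constants $C$, and those implied by $\lesssim$, depend only on $D,\nu,\theta_0,A$. In the proofs of Proposition 3.3, Theorem 4.1, Proposition 4.2 and Lemma 5.6 they may also depend on $f$. The lemmas are proved at the end of the section, independently of the theorems.

*Ridge approximation.* For $\theta\in\mathbb B_n$, define $h$ and $\lambda$ by

$$\prod_{j=1}^D\min(1,h\theta_j)=\frac Mn,\qquad\lambda=h^{2\nu}\frac Mn. \tag{5.1}$$

Then $n^{-1-A}\le h\le1/\theta_{(1)}$. Let $T_\theta$ be the integral operator of $k_\theta$ on $L^2(\Omega)$, and put

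$$g_\theta=T_\theta(T_\theta+\lambda)^{-1}f,\qquad r_\theta=f-g_\theta,\qquad b(\theta)=\|r_\theta\|.$$

The function $g_\theta$ minimizes $\|f-u\|^2+\lambda\|u\|_\theta^2$ over the RKHS [21]. Since $g_\theta=T_\theta r_\theta/\lambda$, we have

$$\lambda\langle g_\theta,u\rangle_\theta=\langle r_\theta,u\rangle. \tag{5.2}$$

Let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product, an average over the design. Define

$$[u]^2=\|u\|^2+\lambda\|u\|_\theta^2,\qquad[u]_n^2=\|u\|_n^2+\lambda\|u\|_\theta^2,\qquad Z_\theta(v)=\sup_{[u]\le1}|\langle v,u\rangle_n-\langle v,u\rangle|.$$

*Cells.* Let $N_j\in\{1,2,4,\dots\}$ be minimal with $N_j\ge1/(h\theta_j)$. Cutting the $j$-th axis into $N_j$ equal intervals gives $N=\prod_jN_j\asymp n/M$ cells $Q$. Fix an integer $p>2\nu+8D$. Let $P_\theta$ be the $L^2$ projection on the functions that are, on each cell, polynomials of degree less than $p$ in each variable.

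*Net.* Choose $\mathcal N\subset\Theta_n$ with $O(L^D)$ elements, such that each $\theta\in\Theta_n$ is within a factor 2 of one of them in every coordinate. Passing from $\theta$ to this element changes $h$, $\lambda$, $|\cdot|_\theta$ and $\|\cdot\|_\theta$ by bounded factors.

*Weights.* Let $\delta_{l,1}\le\delta_{l,2}\le\dots$ be the ordered values of $\min(1,|x^{(l)}-x^{(l')}|_\theta/h)$ for $l'\ne l$. With $\kappa=\lceil\nu\rceil$, put

$$W_l(\theta)=\prod_{q=1}^\kappa\delta_{l,q}^{-2},\qquad W_l=\sum_{\theta\in\mathcal N}W_l(\theta),\qquad U_\Lambda(\theta)^2=\frac1n\sum_lr_\theta(x^{(l)})^2\,W_l\,\mathbf 1_{\{W_l>\Lambda\}}.$$

Thus $W_l\ge1$, and $W_l(\theta)\lesssim W_l$ on $\Theta_n$.

*Regular designs.* A design of $n$ or $n-1$ points is *regular* if two conditions hold for all $\theta\in\Theta_n$: we have $[u]\le C_1[u]_n$ for all $u$, and every $|\cdot|_\theta$-ball of radius $2h$ contains at most $C_1M$ points. Let $\mathcal G_l$ be the event that the design without $x^{(l)}$ is regular. On $\mathcal G_l$, the full design is regular with constant $2C_1$.

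**Proof of Theorem 3.1.** We may assume $\|f\|>0$. Let $\theta_*$ minimize $b$ over $\Theta$, and let $b_*=b(\theta_*)$.

*Step 1: fixed lengths.* The quantity $Z_\theta(v)$ is the norm of a centered average of independent vectors in a Hilbert space. By Lemma 5.1(iii),

$$\mathbb EZ_\theta(v)^2\lesssim\|v\|^2/M. \tag{5.3}$$

By Lemma 5.2(ii), $\mathbb EU_0(\theta)^2\le L^Cb(\theta)^2$, and we can fix a power $\Lambda$ of $L$ such that

$$\mathbb E\big[W_l\mathbf 1_{\{W_l>\Lambda\}}\mid x^{(l)}\big]\le M^{-3}. \tag{5.4}$$

Apply Lemma 5.4 with threshold $0$ to the design without $x^{(l)}$. As $x^{(l)}$ is independent of this design,

$$\mathbb E[e_l^2\mathbf 1_{\mathcal G_l}]=\mathbb E\big[\|f-m_{\theta,-l}\|^2\mathbf 1_{\mathcal G_l}\big]\le L^Cb(\theta)^2.$$

Lemma 5.2(i) and Markov's inequality then give, with probability at least $1-C/L$,

$$\min_\Theta CV\le CV(\theta_*)\le L^Cb_*^2. \tag{5.5}$$

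Next apply Lemma 5.4 with threshold $\Lambda$ to the full design, on the event $\mathcal G=\bigcup_l\mathcal G_l$. With (5.3) and (5.4), we get

$$\frac{b(\theta)^2}2\le\frac1n\sum_l\mathbb E\big[r_\theta(x^{(l)})^2\mathbf 1_{\mathcal G_l}\big]\le\mathbb E\big[\|r_\theta\|_n^2\mathbf 1_{\mathcal G}\big]\lesssim M^2\Lambda^2R(\theta)+\frac{b(\theta)^2}M.$$

Hence

$$b_*^2\le L^C\inf_\Theta R. \tag{5.6}$$

*Step 2: uniform bounds on the error terms.* Let $\psi_1,\dots,\psi_{q_0}$ be an orthonormal basis of the space of Lemma 5.5, and let $F^2=1+\sum_q\psi_q^2$. We have $q_0\lesssim L^{2D+2}$. For all $\theta\in\Theta$, that lemma, Lemma 5.1(iii) and the Cauchy–Schwarz inequality give

$$|r_\theta|\le2b(\theta)F,\qquad Z_\theta(r_\theta)^2\lesssim b(\theta)^2\Big(\frac1n+\sum_{\theta'\in\mathcal N}\sum_qZ_{\theta'}(\psi_q)^2\Big).$$

By (5.3), (5.4) and Markov's inequality, with probability at least $1-C/L$,

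$$Z_\theta(r_\theta)+MU_\Lambda(\theta)\lesssim b(\theta)/L\qquad\text{for all }\theta\in\Theta. \tag{5.7}$$

*Step 3: a uniform lower bound on $\|r_\theta\|_n$.* The set $E=\{F^2>n/\sqrt M\}$ has volume at most $(q_0+1)\sqrt M/n$. Also $(q_0+1)/\sqrt M\lesssim L^{-3}$. Since $r_\theta=r_{\theta_*}+g_{\theta_*}-g_\theta$ and $b_*\le b(\theta)$, Lemma 5.1(iv) gives

$$\|r_\theta\mathbf 1_E\|\le b_*+CL^{-3/2}b(\theta).$$

Consider the empirical and the exact Gram matrices of the functions $\psi_q\mathbf 1_{E^c}$. The squared Frobenius norm of their difference has mean at most $n^{-1}\int_{E^c}F^4\lesssim L^{-3}$. So the norm is at most $1/L$, with probability at least $1-C/L$. Applying this to the approximation of $r_\theta$ given by Lemma 5.5, we obtain for all $\theta\in\Theta$

$$\|r_\theta\|_n\ge\|r_\theta\mathbf 1_{E^c}\|-CL^{-1/2}b(\theta)\ge(1-CL^{-1/2})\,b(\theta)-b_*. \tag{5.8}$$

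*Step 4: conclusion.* Insert (5.7) and (5.8) in Lemma 5.4, and absorb the small multiples of $b(\theta)$. For all $\theta\in\Theta$, this gives

$$b(\theta)+\|f-m_\theta\|\lesssim b_*+M\Lambda\,CV(\theta)^{1/2}.$$

By (5.5), with probability at least $1-C/L$, every CV estimator satisfies

$$b(\widehat\theta)+\|f-m_{\widehat\theta}\|\le L^Cb_*. \tag{5.9}$$

The theorem follows from (5.6). ∎

**Proof of Theorem 3.2.** Let $n_j=n^{\rho/\alpha_j}$ for $j\in I$ and $n_j=1$ otherwise, so that $\prod_jn_j=n$. Let $\bar n=\max_jn_j$ and $\theta_j=\bar n/n_j$. Then $\theta\in\Theta_n$ and $\prod_j\theta_j=\bar n^D/n$. By (5.1), $h\le M/\bar n$, so $\lambda\le L^C\bar n^{-2\nu}/n$.

Let $z(\omega)^2=1+\sum_{j\in I}\theta_j^2\omega_j^2$. Take $\chi\in C_c^\infty(\mathbb R)$ equal to 1 on $[0,\sqrt{D+1}]$, and define

$$u(x)=(2\pi)^{-d}\int_{\{|\omega_j|\le n_j,\ j\in I\}}\widehat f_0(\omega)\,e^{\mathrm i\omega\cdot x_I}\prod_{i\notin I}\chi\big(z(\omega)x_i/\bar n\big)\,d\omega.$$

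The cutoffs equal 1 on $\Omega$, so $\|f-u\|^2\lesssim n^{-2\rho}$. Computing the RKHS norm from (2.2) and integrating out the inactive frequencies gives

$$\lambda\|u\|_\theta^2\le L^C\int_{\{|\omega_j|\le n_j,\ j\in I\}}\big(z(\omega)/\bar n\big)^{2\nu+d}|\widehat f_0(\omega)|^2d\omega.$$

On this domain, $(z/\bar n)^{2\nu+d}\lesssim\sum_{j\in I}(\max(1,|\omega_j|)/n_j)^{2\alpha_j}$, because $2\alpha_j\le2\nu+d$. Therefore

$$b_*^2\le\|f-u\|^2+\lambda\|u\|_\theta^2\le L^Cn^{-2\rho}, \tag{5.10}$$

and (5.9) gives the result. ∎

**Proof of Proposition 3.3.** Let $\theta\in\mathbb B_n\setminus\Theta_n$. By (5.1), $h^2\theta_{(3)}^2>nh^2\theta_{(1)}\theta_{(2)}\ge M$. So $N_j=1$ for all but at most two indices, and in particular for some $j$ in which $f$ is non-polynomial.

By continuity, there is a set of positive volume made of full segments in direction $j$, on each of which $f$ is at uniform distance at least $c_0>0$ from the polynomials of degree less than $p$. A fixed positive fraction of the cells contain such a segment.

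Fix a small $\eta>0$. With probability tending to one, the design is $\eta$-dense in every cell of every partition, once the cell is rescaled to the unit cube. Indeed there are $O(nL^D)$ cells, and each contains of the order of $M$ points on average. A polynomial of fixed degree that is bounded on such a set has a bounded gradient, and $f$ is uniformly continuous. Since $m_\theta=f$ on the design, it follows that $\sup_Q|m_\theta-P_\theta m_\theta|\ge c_0/2$ on the cells selected above.

By (2.3) and Lemma 5.3, $|(K_\theta^{-1}y)_l|\lesssim h^{-2\nu}W_l(\theta)|e_l|$. Lemma 5.1(i), the condition $p>2\nu+8D$ and Hölder's inequality then give

$$N\lesssim\sum_Q\sup_Q|m_\theta-P_\theta m_\theta|^{1/8}\lesssim\sum_l\big(W_l(\theta)|e_l|\big)^{1/8}\le n\,CV(\theta)^{1/16}\Big(\frac1n\sum_lW_l(\theta)^{1/4}\Big)^{1/2}.$$

By Lemma 5.2(iii), applied on a dyadic net of $\mathbb B_n$, the last factor is at most $L^C$ for all $\theta$, with probability tending to one. This proves the lower bound.

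In the three results quoted, $\min_{\Theta_n}CV$ is polynomially small by (5.5) and (5.10). Hence every CV estimator over $\mathbb B_n$ is a CV estimator over $\Theta_n$. ∎

**Proof of Theorem 4.1.** We use Lemma 5.6 if $d\ge3$, and (5.10) with $\alpha_j=\nu+d/2$ if $d\le2$. Together with (5.9), they give, with probability tending to one,

$$b(\widehat\theta)^2\le L^Cn^{-1-\beta}.$$

It is thus enough to prove a deterministic claim. *If $\theta\in\mathbb B_n$, if $b(\theta)$ is below a constant depending on $f$, and if $i\notin I$, then*

$$b(\theta)^2\gtrsim n^{-1-\gamma}\,\xi^{4+\gamma},\qquad\text{where }\xi=\min\Big(1,\ \frac{\max_{j\in I}\theta_j}{\theta_i}\Big). \tag{5.11}$$

Divide each coordinate by its length. The domain becomes $\prod_q[0,w_q]$ with $w_q=1/\theta_q$, and the kernel becomes isotropic. Let $S$ be its spectral density and $\mathcal H$ its RKHS on $\mathbb R^D$. Let $j\in I$ minimize $w_j$, and put

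$$a=w_j,\qquad w=w_i,\qquad\bar w_q=\max(w_q,a),\qquad\bar w=\bar w_i,\qquad J_*=a^{-2s}\prod_q\bar w_q.$$

Then $\xi=w/\bar w$.

We now vary the size of the domain in the inactive direction, keeping $\lambda$ and $w$ fixed. Let $|\cdot|_\circ$ be the $L^2$ norm for the uniform probability on $\prod_{q\ne i}[0,w_q]$. For $\ell>0$, define

$$J(\ell)=\min_{u\in\mathcal H}\Big\{\|u\|_{\mathcal H}^2+\frac1{\lambda w}\int_0^\ell|f-u(\cdot,t)|_\circ^2\,dt\Big\},$$

where $t$ is the $i$-th coordinate. The function $J$ is nondecreasing. At $\ell=w$, the minimizer $g$ is the natural extension of $g_\theta$.

*Step 1: size of $J$.* Extend $f$ to a smooth compactly supported function of the active variables. Multiply it by smooth cutoffs of width of order $\bar w_q$ in the inactive ones. The result equals $f$ on the domain, and is a fixed $C_c^\infty$ function dilated by the factors $\bar w_q\ge a$. Since $a\lesssim1$, we obtain

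$$\|g\|_{\mathcal H}^2\le J(w)\lesssim J_*.$$

*Step 2: $g$ is not nearly invariant in direction $i$.* Since $\partial_j^pf\not\equiv0$, there is $\phi_0\in C_c^\infty((0,1)^d)$ such that $\phi=\partial_j^p\phi_0$ satisfies $\int\phi f=1$ in the original coordinates. Let $\mu$ be the image of the measure $\phi(x_I)\,dx$ on $\Omega$ under the rescaling. Then

$$|\widehat\mu(\omega)|\le|a\omega_j|^p\,\big|\widehat\phi_0\big((w_q\omega_q)_{q\in I}\big)\big|\prod_{q\notin I}\min\big(1,2/|w_q\omega_q|\big).$$

Let $I_0=\{q\notin I:w_q<a\}$. The integral of $S$ over the frequencies indexed by $I_0$ is $O(|\omega_j|^{|I_0|-2s})$. Integrating next over the other frequencies, and using $p\ge s$, we bound the dual norm of $\mu$:

$$\|\mu\|_{\mathcal H'}^2=\int S|\widehat\mu|^2\lesssim a^{2s-|I_0|}\prod_{q\notin I_0}w_q^{-1}=1/J_*.$$

Let $\tau_t$ be the translation by $t$ in direction $i$. For $V\ge\bar w$, let $\mu_V$ be the average of $\tau_t\mu$ over $t\in[0,V]$. This multiplies $\widehat\mu$ by a factor of modulus at most $\min(1,2/|V\omega_i|)$. The same computation, with $V$ in place of $w_i$, gives $\|\mu_V\|_{\mathcal H'}^2\lesssim\bar w/(VJ_*)$.

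By Step 1, $|\mu_V(g)|\le1/4$ for $V=C\bar w$ with $C$ large. On the other hand, $\mu(g)\ge1-\|\phi\|\,b(\theta)\ge3/4$. So there is $t_1\in(0,V]$ with $|\mu(g)-(\tau_{t_1}\mu)(g)|\ge1/2$, whence $\|\tau_{t_1}g-g\|_{\mathcal H}^2\gtrsim J_*$. Splitting $t_1$ into $\lceil V/t\rceil$ equal parts gives

$$\sup_{0\le t'\le t}\|\tau_{t'}g-g\|_{\mathcal H}^2\gtrsim J_*\,t^2/\bar w^2\qquad\text{for }0<t\le\bar w. \tag{5.12}$$

*Step 3: $J$ grows at least quadratically.* Let $\tilde g$ be the minimizer for the interval $[0,w+t']$. Since $f$ does not depend on $x_i$, the problems on $[0,w]$ and on $[t',w+t']$ both have value $J(w)$, with minimizers $g$ and $\tau_{t'}g$. In each of them, $\tilde g$ has cost at most $J(w+t')$. These costs are quadratic, so both $\|\tilde g-g\|_{\mathcal H}^2$ and $\|\tilde g-\tau_{t'}g\|_{\mathcal H}^2$ are at most $J(w+t')-J(w)$. With (5.12),

$$J(w+t)-J(w)\gtrsim J_*\,t^2/\bar w^2\qquad\text{for }0<t\le\bar w. \tag{5.13}$$

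*Step 4: $J$ grows linearly.* In the original coordinates, $J(\ell)=\langle f,B_\ell^{-1}f\rangle$. Here $B_\ell=T_{\theta(\ell)}+\lambda w/\ell$, and $\theta(\ell)$ is $\theta$ with its $i$-th entry replaced by $1/\ell$.

By (2.2), there is a constant $\varepsilon>0$ such that $|S_{\theta(\ell)}/S_\theta-1|\le1/2$ and $|w/\ell-1|\le1/2$ for all complex $\ell$ with $|\ell-w|\le2\varepsilon w$. On this disc, $B_\ell$ is analytic and $\|B_w^{-1/2}(B_\ell-B_w)B_w^{-1/2}\|\le1/2$. Hence $J$ is analytic there, with $|J|\le2J(w)$. Cauchy's estimate gives $|J'''|\lesssim J_*/w^3$ for $|\ell-w|\le\varepsilon w$. By monotonicity and Taylor's formula, for $t\le\varepsilon w$,

$$J(w+t)-J(w)\le J(w+t)-J(w-t)\le2tJ'(w)+CJ_*t^3/w^3.$$

Compare with (5.13), taking for $t$ a small multiple of $w^3/\bar w^2$. This yields

$$J'(w)\gtrsim J_*\,w^3/\bar w^4\ge a^{-2\nu-1}\xi^3. \tag{5.14}$$

*Step 5: from the face to the volume.* Using $g$ as a competitor for $\ell>w$ gives

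$$J'(w)\le(\lambda w)^{-1}|r_\theta(\cdot,w)|_\circ^2.$$

Write $r_\theta=(f-P_\theta g_\theta)-(g_\theta-P_\theta g_\theta)$. The first term is piecewise polynomial in $x_i$ on $N_i$ equal intervals, and its $L^2$ norm is $O(b(\theta))$ by Lemma 5.1(ii). The same lemma bounds the second term cell by cell. Each term therefore has squared norm $O(N_ib(\theta)^2)$ on the face $t=w$.

Since $N_i\asymp\max(1,w/h)$, we deduce from (5.14) and (5.1) that

$$b(\theta)^2\gtrsim\lambda\min(w,h)\,J'(w)\gtrsim n^{-1}\min(1,h/a)^{2\nu+1}\,\xi^4.$$

Finally, (5.1) gives $n\ge(a/h)^d(w/h)\ge(a/h)^{d+1}\xi$. So $\min(1,h/a)\ge(\xi/n)^{1/(d+1)}$, which proves (5.11). ∎

**Proof of Proposition 4.2.** By Lemma 5.1(ii), (5.9) and (5.10), we have $\|f-P_{\widehat\theta}g_{\widehat\theta}\|\le L^Cn^{-\rho}$. With $n_j$ as in the proof of Theorem 3.2, the assumption forces $N_j\ge L^{-C}n_j$ for $j\in I$. Since $\prod_iN_i\lesssim n=\prod_in_i$, it follows that $N_i\le L^Cn_i$ for every $i$. For $j\in I$ we have $N_j>1$, so $1/(h\widehat\theta_j)>N_j/2$. For every $i$ we have $1/(h\widehat\theta_i)\le N_i$. Taking the ratio gives the result. ∎

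**Lemma 5.1.** *Let $\theta,\theta'\in\mathbb B_n$, and let $|Q-Q'|$ be the distance between the integer indices of two cells. Then:*

*(i) for $x'\in Q'$, $\ \sup_Q|(\mathrm{Id}-P_\theta)k_\theta(\cdot,x')|\lesssim h^{2\nu}(1+|Q-Q'|)^{2\nu-p}$;*

*(ii) $N^{-1}\sum_Q\sup_Q|g_\theta-P_\theta g_\theta|^2\lesssim b(\theta)^2$;*

*(iii) $\|u\|_\infty^2\lesssim(n/M)\,[u]^2$ for all $u$ in the RKHS;*

*(iv) $\|g_\theta-g_{\theta'}\|_\infty^2\lesssim(n/M)\,(b(\theta)+b(\theta'))^2$.*

*Proof.* (i) Let $\Delta$ be the $|\cdot|_\theta$-distance from $x'$ to $Q$. Cells have diameter $O(h)$, and $1+\Delta/h\gtrsim1+|Q-Q'|$. In (2.1), the part $t\le h^2$ is $O(h^{2\nu}e^{-\Delta^2/(4h^2)})$ on $Q$. By Taylor's formula, the remaining part differs on $Q$ from a polynomial of degree less than $p$ by at most

$$Ch^p\int_{h^2}^\infty t^{\nu-1-p/2}e^{-\Delta^2/(8t)}dt\lesssim h^p(h+\Delta)^{2\nu-p}.$$

The claim follows because $P_\theta$ is bounded for the uniform norm on each cell.

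(ii) Since $g_\theta=T_\theta r_\theta/\lambda$, part (i) gives

$$\sup_Q|g_\theta-P_\theta g_\theta|\lesssim N^{1/2}\sum_{Q'}(1+|Q-Q'|)^{2\nu-p}\|r_\theta\|_{L^2(Q')}.$$

Now apply Young's convolution inequality.

(iii) In rescaled coordinates, split the minimal extension of $u$ at frequency $1/h$, and expand the low frequencies by Taylor's formula. Since $\int S(\omega)\min(1,h|\omega|)^{2p}d\omega\lesssim h^{2\nu}$, the function $u$ is within $Ch^\nu\|u\|_\theta$ of a polynomial on each cell. Hence $\|u\|_\infty^2\lesssim N\|u\|^2+h^{2\nu}\|u\|_\theta^2$.

(iv) By (ii), $g_\theta-P_\theta g_\theta$ has $L^2$ norm $O(b(\theta))$ and uniform norm $O(\sqrt{n/M}\,b(\theta))$. The same holds for $\theta'$. So $v=P_\theta g_\theta-P_{\theta'}g_{\theta'}$ satisfies $\|v\|\lesssim b(\theta)+b(\theta')$.

The two projections commute, being tensor products of projections on nested spaces. The sum of their ranges thus has an orthonormal basis that is a union of orthonormal bases of the two ranges. The sum of the squares of these basis functions is $O(n/M)$. Therefore $\|v\|_\infty^2\lesssim(n/M)\|v\|^2$. ∎

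**Lemma 5.2.** *For a suitable $C_1$:*

*(i) $\mathbb P(\mathcal G_l)\ge1-n^{-2}$;*

*(ii) $\mathbb E[W_l^{5/4}\mid x^{(l)}]\le L^C$;*

*(iii) $\mathbb E[W_l(\theta)^{1/4}]\le L^C$ for all $\theta\in\mathbb B_n$.*

*Proof.* (i) We use Theorem 1.1 of [15]. Let $v_1,\dots,v_{n'}$, $n'\ge3$, be i.i.d. vectors of $\ell^2$ with $\|v_l\|\le B$, and suppose that $\Sigma=\mathbb E\,v_1\otimes v_1$ has norm at most 1. Then, for $0<t\le1$,

$$\mathbb P\Big(\Big\|\frac1{n'}\sum_lv_l\otimes v_l-\Sigma\Big\|\ge t\Big)\le2^{3/4}n'\exp\Big(-\frac{t^2n'}{21B^2}\Big).$$

Apply this with $t=1/2$ to the evaluation functionals for the norm $[\cdot]$. Lemma 5.1(iii) gives $B^2\lesssim n/M$. So $[u]^2\le2[u]_n^2$ for all $u$, except with probability $2ne^{-cM}$. A union bound over $\mathcal N$ gives the first regularity condition.

For the second, a ball of radius $2h$ meets $O(1)$ cells, and each cell contains at most $M$ points on average. Apply Chernoff's bound to the $O(nL^D)$ possible cells.

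(ii) Let $\theta\in\Theta_n$. We first check that $h\theta_{(3)}\le M$. We may suppose $h\theta_{(3)}>1$. If $h\theta_{(2)}\le1$, then $h^2\theta_{(1)}\theta_{(2)}=M/n$, and (2.4) gives $h^2\theta_{(3)}^2\le M$. Otherwise $h\theta_{(1)}=M/n$, and (2.4) implies $\theta_{(3)}\le n\theta_{(1)}$.

Let $\delta=|x^{(l)}-x^{(l')}|_\theta/h$ with $l'\ne l$. For $t\le1$, it follows that

$$\mathbb P(\delta\le t\mid x^{(l)})\le\prod_j\min(1,2th\theta_j)\lesssim M^4t^3/n.$$

Hence $n\,\mathbb E[\delta^{-5/2}\mathbf 1_{\{\delta<1\}}\mid x^{(l)}]\lesssim M^4$. Bound $W_l(\theta)^{5/4}$ by the sum, over all sets of at most $\kappa$ other points, of the products of the variables $\delta^{-5/2}\mathbf 1_{\{\delta<1\}}$. These variables are independent given $x^{(l)}$, so the conditional mean is $O(M^{4\kappa})$. Summing over $\mathcal N$ costs a power of $L$.

(iii) For all $\theta\in\mathbb B_n$ we have $h\theta_{(1)}\le1$, so the probability above is $O(Mt/n)$. Repeat the argument with $\delta^{-1/2}$. ∎

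**Lemma 5.3.** *For $\theta\in\mathbb B_n$, we have $(K_\theta^{-1})_{ll}\lesssim h^{-2\nu}W_l(\theta)$. If $\theta\in\Theta_n$ and the design is regular, then any values $c_l$ at the design points are interpolated by a function $u$ with*

$$\lambda\|u\|_\theta^2\lesssim\frac{M^2}n\sum_lc_l^2W_l.$$

*Proof.* Let $z_l$ be the rescaled points. For $\sigma\ge0$, let $H^\sigma_h$ be the Sobolev space on $\mathbb R^D$ with squared norm $\int(h^{-2}+|\omega|^2)^\sigma|\widehat u|^2$. As $h\lesssim1$, the norm of $H_h^s$ dominates the RKHS norm up to a constant.

Take a smooth $\chi$ supported in the open unit ball, with $\chi(0)=1$. With $\varrho=h\delta_{l,\kappa+1}$, define

$$\varphi_l(z)=\chi\Big(\frac{z-z_l}\varrho\Big)\prod_{l'\ne l:\ |z_{l'}-z_l|<\varrho}\frac{(z-z_{l'})\cdot(z_l-z_{l'})}{|z_l-z_{l'}|^2}.$$

This function equals 1 at $z_l$ and vanishes at the other points. The product has at most $\kappa$ factors. By scaling, and because $\kappa\ge\nu$,

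$$\|\varphi_l\|_{H_h^s}^2\lesssim\varrho^{-2\nu}\prod_{q\le\kappa}(\delta_{l,\kappa+1}/\delta_{l,q})^2\le h^{-2\nu}W_l(\theta).$$

The first claim follows, since $(K_\theta^{-1})_{ll}$ is the least squared RKHS norm of a function with these values.

Let $\chi_l$ be translates of a smooth cutoff at scale $h$, equal to 1 within distance $h$ of $z_l$ and to 0 beyond distance $2h$. By regularity, at most $O(M)$ of their supports overlap. So the map $(u_l)\mapsto\sum_l\chi_lu_l$ from $\ell^2(H^\sigma_h)$ to $H^\sigma_h$ has squared norm $O(M)$ for $\sigma=0$ and for $\sigma=p$. By interpolation, the same holds for $\sigma=s$. Take $u_l=c_l\varphi_l$ and use (5.1). ∎

**Lemma 5.4.** *On a regular design, for all $\theta\in\Theta_n$ and $\Lambda\ge0$,*

$$\|r_\theta\|_n+\|m_\theta-g_\theta\|\lesssim M\Lambda\,CV(\theta)^{1/2}+Z_\theta(r_\theta)+MU_\Lambda(\theta).$$

*Proof.* We omit $\theta$ where possible. Let $G=\{l:W_l\le\Lambda\}$. By Lemma 5.3, there is $u_0$ that vanishes at the points of $G$, equals $r$ at the other points, and satisfies $[u_0]_n\lesssim MU_\Lambda$.

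Put $u=m-g-u_0$. This function equals $r$ at the points of $G$ and vanishes at the others. Hence $\langle r,u\rangle_n=\|u\|_n^2$. We compute $\lambda\langle m,u\rangle_\theta$ in two ways. By (5.2),

$$\lambda\langle m,u\rangle_\theta=\langle r,u\rangle+\lambda\|u\|_\theta^2+\lambda\langle u_0,u\rangle_\theta\ge[u]_n^2-Z(r)\,[u]-[u_0]_n[u]_n.$$

By the reproducing property, (2.3) and Lemma 5.3,

$$\lambda\langle m,u\rangle_\theta=\lambda\sum_{l\in G}(K^{-1})_{ll}\,e_l\,u(x^{(l)})\lesssim M\Lambda\,CV^{1/2}\,\|u\|_n.$$

Since $[u]\lesssim[u]_n$, we obtain $[u]_n\lesssim M\Lambda\,CV^{1/2}+Z(r)+MU_\Lambda$. Finally, both $\|r\|_n=\|u+u_0\|_n$ and $\|m-g\|=\|u+u_0\|$ are $O([u]_n+[u_0]_n)$. ∎

**Lemma 5.5.** *There is a deterministic linear space of square integrable functions, of dimension $O(L^{2D+2})$, such that every $r_\theta$, $\theta\in\mathbb B_n$, is within uniform distance $b(\theta)/n$ of this space.*

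*Proof.* Treat $\zeta=(\log\theta,\log\lambda)$ as a free parameter in $\mathbb C^{D+1}$. By (2.2), there is a constant $\varepsilon>0$ such that, on the polydisc of radius $2\varepsilon$ around any real point, $S_\theta(\omega)/\lambda$ has relative variation at most $1/2$, for all $\omega$.

On this polydisc, $T_\theta/\lambda$ is analytic and has nonnegative real part. So $r=(\mathrm{Id}+T_\theta/\lambda)^{-1}f$ satisfies $\|r\|\le\|f\|$. For the centers that we need, $\lambda\ge n^{-C}$. Thus $g=T_\theta r/\lambda$ is analytic with values in $C(\Omega)$, and $\|g\|_\infty\le n^C\|f\|$.

Given $C'$, the Taylor polynomial of $g$ of degree $O(L)$ in each variable approximates it within $n^{-C'}\|f\|$ on the polydisc of radius $\varepsilon$. The parameters given by (5.1) are covered by $O(L^{D+1})$ such polydiscs. Take the span of $f$ and of all these Taylor coefficients. Since $\|T_\theta\|\le1$, we have $b(\theta)\ge\lambda\|f\|/(1+\lambda)\ge n^{-C}\|f\|$. It remains to choose $C'$ large. ∎

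The last lemma gains half an order of approximation over (5.10). This gain is known for surface splines [11], and the variational argument is in the spirit of [20].

**Lemma 5.6.** *If $f\in C^\infty(\Omega)$ has $d\ge3$ active variables, then $\min_{\Theta_n}b^2\le L^Cn^{-1-(2\nu+1)/d}$.*

*Proof.* Give length 1 to the active variables and length $n^A$ to the others. Then $\theta\in\Theta_n$, $h=(M/n)^{1/d}$ and $\lambda=h^{2\nu+d}$.

Let $T^\circ$ be the operator with infinite inactive lengths, and let $r^\circ=\lambda(T^\circ+\lambda)^{-1}f$. The kernel is Hölder of order $\min(\nu,1)$, so $\|T_\theta-T^\circ\|\lesssim n^{-1-\nu}\le\lambda$. The identity $(T_\theta+\lambda)(r_\theta-r^\circ)=(T^\circ-T_\theta)r^\circ$ gives $b(\theta)\lesssim\|r^\circ\|$. It suffices to prove $\|r^\circ\|^2\lesssim\lambda h$, which is a statement in dimension $d$.

Extend $f$ to $C_c^\infty(\mathbb R^d)$. Let $S^\circ\propto(1+|\omega|^2)^{-\nu-d/2}$ be the spectral density in dimension $d$, and let $\|\mu\|_*^2=\int S^\circ|\widehat\mu|^2$. Among the distributions of finite norm supported in $[0,1]^d$, let $\mu$ maximize $\Phi(\mu)=2\mu(f)-\|\mu\|_*^2$. For any other such $\mu'$, we have $\Phi(\mu)-\Phi(\mu')=\|\mu-\mu'\|_*^2$.

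For $z\in[0,1]^d$ and $0<t\le1/2$, let $\mu_{z,t}$ be the image of $\mu$ under $x\mapsto(1-t)x+tz$. It is supported in the cube. A change of variables gives $\|\mu_{z,t}\|_*^2=\|\mu\|_*^2+O(t)$, and the smoothness of $f$ gives $\mu_{z,t}(f)=\mu(f)+O(t)$. Hence

$$\|\mu_{z,t}-\mu\|_*^2\lesssim t. \tag{5.15}$$

Now $\mu_{z,t}$ is the translate of $\mu_{0,t}$ by $tz$. Averaging $\|\mu_{z,t}-\mu_{0,t}\|_*^2$ over $z$ gives $\int_{|\omega|\ge1/t}S^\circ|\widehat\mu|^2\lesssim t$. Summing over dyadic shells, we get

$$\int_{|\omega|\le\varrho}|\widehat\mu|^2\lesssim\varrho^{2\nu+d-1}\qquad\text{for }\varrho\ge1. \tag{5.16}$$

Let $v=\int\mu_{z,h}\,\chi(z)\,dz$, where $\chi$ is a smooth probability density supported in the cube. Then $v$ is a smooth function supported in the cube, and $|\widehat v(\omega)|=|\widehat\mu((1-h)\omega)\,\widehat\chi(h\omega)|$. By (5.15), $\|v-\mu\|_*^2\lesssim h$. By (5.16), $\lambda\|v\|^2\lesssim h$.

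The function $r^\circ/\lambda$ maximizes $\Phi(v')-\lambda\|v'\|^2$ over $L^2([0,1]^d)$. Equivalently, it minimizes $\|v'-\mu\|_*^2+\lambda\|v'\|^2$. Comparing with $v$ gives $\|r^\circ\|^2/\lambda\lesssim h$. ∎

## 6. Conclusion.

Ties in the design are not needed for LOO-CV to perform dimension reduction. On independent uniform designs, it predicts as well as the best correlation lengths up to logarithms, for every square integrable function. Under the assumptions of Section 4, it also ranks every inactive variable after every active one, with a polynomial gap. This supports a variable splitting based on cross-validated lengths.

The results have three main limitations. The dimension $D$ is fixed, and the logarithmic exponents grow with it. Variables that enter $f$ polynomially are covered by the prediction results but not by Theorem 4.1. Finally, the proofs use the independence of the design points and the geometric form of the kernel. Sequential designs, such as those produced by *Split-and-Doubt*, and tensor product kernels are not treated here.

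## REFERENCES

[1] F. Bachoc, *Cross validation and maximum likelihood estimations of hyper-parameters of Gaussian processes with model misspecification*, Computational Statistics and Data Analysis, 66 (2013).

[2] F. Bachoc, *Asymptotic analysis of covariance parameter estimation for Gaussian processes in the misspecified case*, Bernoulli, 24 (2018).

[3] F. Bachoc, A. Lagnoux, and T. M. N. Nguyen, *Cross-validation estimation of covariance parameters under fixed-domain asymptotics*, Journal of Multivariate Analysis, 160 (2017).

[4] M. Ben Salem, F. Bachoc, O. Roustant, F. Gamboa, and L. Tomaso, *Sequential dimension reduction for learning features of expensive black-box functions*, preprint.

[5] A. Bhattacharya, D. Pati, and D. Dunson, *Anisotropic function estimation using multi-bandwidth Gaussian processes*, Annals of Statistics, 42 (2014).

[6] J. Cai, *Sparsity by default: the theory and practice of ARD in Gaussian process regression for variable selection*, arXiv:2609.33550, 2026.

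[7] I. Castillo and T. Randrianarisoa, *Deep horseshoe Gaussian processes*, arXiv:2403.01737, 2024.

[8] O. Dubrule, *Cross validation of kriging in a unique neighborhood*, Mathematical Geology, 15 (1983).

[9] P. Hall, Q. Li, and J. S. Racine, *Nonparametric estimation of regression functions in the presence of irrelevant regressors*, Review of Economics and Statistics, 89 (2007).

[10] S. Jiang and S. T. Tokdar, *Variable selection consistency of Gaussian process regression*, Annals of Statistics, 49 (2021).

[11] M. J. Johnson, *The $L_2$-approximation order of surface spline interpolation*, Mathematics of Computation, 70 (2001).

[12] T. Karvonen, *Asymptotic bounds for smoothness parameter estimates in Gaussian process interpolation*, SIAM/ASA Journal on Uncertainty Quantification, 11 (2023).

[13] T. Karvonen and C. J. Oates, *Maximum likelihood estimation in Gaussian process regression is ill-posed*, Journal of Machine Learning Research, 24 (2023).

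[14] T. Misiakiewicz and B. Saeed, *A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator*, preprint, 2024.

[15] M. Moeller and T. Ullrich, *$L_2$-norm sampling discretization and recovery of functions from RKHS with finite trace*, arXiv:2009.11940, 2021.

[16] P. Patil, Y. Wei, A. Rinaldo, and R. J. Tibshirani, *Uniform consistency of cross-validation estimators for high-dimensional ridge regression*, in Proceedings of AISTATS, 2021.

[17] S. Pramanick and T. Karvonen, *Lengthscale estimation for the Gaussian kernel and deterministic response functions*, arXiv:2611.13930, 2026.

[18] C. E. Rasmussen and C. K. I. Williams, *Gaussian Processes for Machine Learning*, MIT Press, 2006.

[19] S. Rippa, *An algorithm for selecting a good value for the parameter $c$ in radial basis function interpolation*, Advances in Computational Mathematics, 11 (1999).

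[20] G. Savaré, *Regularity results for elliptic equations in Lipschitz domains*, Journal of Functional Analysis, 152 (1998).

[21] S. Smale and D.-X. Zhou, *Learning theory estimates via integral operators and their approximations*, Constructive Approximation, 26 (2007).

[22] H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2004.
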